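# Continuous rounding to the image of a quadratic map

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\psi:\mathbb R^n\to\mathbb R^k$ be given by $k$ positive definite quadratic forms. Barvinok proved that every probability vector $a$ in the convex hull of the image of $\psi$ is within bounded relative entropy of a probability vector $b$ in the image, and within $O(m^{-1/2})$ of a convex combination $b$ of $m$ points of the image. We show that both statements fail if $b$ must depend continuously on $a$, and we find what replaces them in the worst case over $\psi$. For one point, the error becomes $\ln n+O(1)$, which a constant map already achieves. For $m\le n/4$ points, the $\ell^1$ error is $\min\{1,\sqrt n/m\}$ up to absolute constant factors. For $C\sqrt n\le m\le n/4$, the relative entropy error is $n/m^2$ up to a factor $O(\ln^4 n)$. If a positive semidefinite matrix representing $b$ must be continuous, then a small constant error can require rank of order $\sqrt k$, as much as exact rank reduction does.

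## 1. Introduction

Consider positive definite quadratic forms $q_1,\dots,q_k$ on $\mathbb R^n$ and the map $\psi=(q_1,\dots,q_k)$. Let
$$K=\{a\in\operatorname{conv}\psi(\mathbb R^n):\ a_1+\dots+a_k=1\},$$
and let $K_m\subset K$ consist of the points that are convex combinations of at most $m$ points of $\psi(\mathbb R^n)$. For probability vectors $a$ and $b$, write $D(a\|b)=\sum_i a_i\ln(a_i/b_i)$.

Barvinok [Ba14] proved that for every $a\in K$ there is a point $b\in K_1$ with $D(a\|b)\le 4.8$, and a point $b\in K_m$ with $D(a\|b)<15/\sqrt m$. Yuan and Parrilo [YP21] replaced $4.8$ by $\gamma+\ln2$, where $\gamma$ is Euler's constant, and showed that this value is optimal. The main feature of these bounds is that they involve neither $n$ nor $k$.

Thus $K_m$ is nearly dense in $K$. In this paper we ask whether $K$ can be moved into $K_m$ by a small *continuous* displacement. In the language of semidefinite programming, we ask whether a solution of the relaxation can be rounded so that the result does not jump when the data change.

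Call a continuous map $b:K\to K_m$ an *$m$-rounding*, and define
$$\kappa(n,m)=\sup_\psi\,\inf_b\,\max_{a\in K}D\big(a\|b(a)\big),\qquad \delta(n,m)=\sup_\psi\,\inf_b\,\max_{a\in K}\|a-b(a)\|_1 .$$
Here $b$ ranges over $m$-roundings, and $\psi$ over maps given by any number of positive definite forms on $\mathbb R^n$. Throughout, $c$ and $C$ denote positive absolute constants, whose values may change from line to line.

For $m=1$, continuous rounding is in the worst case essentially no better than ignoring the input.

**(1.1) Theorem.** *For every $n$,*
$$\ln n\ \le\ \kappa(n,1)\ \le\ \ln n+3.4 .$$
*The lower bound is approached with $k=n^2$ forms, and the upper bound is achieved by a constant map.*

Our main result determines the $\ell^1$ error when more points are allowed.

**(1.2) Theorem.** *If $1\le m\le n/4$, then*
$$c\min\Big\{1,\frac{\sqrt n}{m}\Big\}\ \le\ \delta(n,m)\ \le\ C\min\Big\{1,\frac{\sqrt n}{m}\Big\}.$$

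For the relative entropy we obtain the following.

**(1.3) Theorem.**

1. *If $n\to\infty$ and $m=o(\sqrt n)$, in particular if $m$ is fixed, then*
$$\liminf\kappa(n,m)\ \ge\ 2-\gamma-\ln 2\ >\ 0.729 .$$
2. *If $C\sqrt n\le m\le n/4$, then*
$$\frac{c\,n}{m^2}\ \le\ \kappa(n,m)\ \le\ C\min\Big\{\frac{\sqrt n}{m},\ \frac{n\ln^4n}{m^2}\Big\}.$$

Hence no function of $m$ alone that tends to $0$ can replace $15/\sqrt m$ in a continuous version of Barvinok's theorem. As $n\to\infty$, each of $\kappa(n,m)$ and $\delta(n,m)$ tends to $0$ if and only if $m/\sqrt n\to\infty$. We do not know whether the factor $\ln^4n$ can be removed, or whether $\kappa(n,m)$ is bounded in $n$ for a fixed $m\ge2$.

The last theorem concerns the number of forms. Let $Q_i$ be the matrix of $q_i$. After a linear change of variables, which does not affect the image, we assume that $\sum_iQ_i=I$. Let $\mathcal S$ be the set of positive semidefinite $n\times n$ matrices of trace $1$, and let $\mathcal S_m\subset\mathcal S$ consist of those of rank at most $m$. Put
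$$\Psi(X)=\big(\operatorname{trace}(Q_1X),\dots,\operatorname{trace}(Q_kX)\big).$$
Then $K=\Psi(\mathcal S)$ and $K_m=\Psi(\mathcal S_m)$. We now require the low rank matrix itself to be continuous.

**(1.4) Theorem.**

1. *If $k<(m+1)(m+2)/2$, then for every $\epsilon>0$ there is a continuous map $Y:K\to\mathcal S_m$ such that $\|a-\Psi(Y(a))\|_1\le\epsilon$ for all $a\in K$.*
2. *For every $m$ there is a map $\psi$ with $n=4m^2$ and $k\le Cm^2$ such that every continuous $Y:K\to\mathcal S_m$ satisfies $\|a-\Psi(Y(a))\|_1\ge 1/144$ for some $a\in K$.*

The condition in Part (1) is the one under which $K_m=K$ by the rank reduction theorem of Barvinok [Ba95] and Pataki [Pa98]. Without continuity, allowing a constant error lowers the necessary rank from about $\sqrt{2k}$ to a constant. With continuity, allowing a small constant error saves at most a constant factor in the worst case.

We are not aware of earlier bounds for continuous rounding in this setting. Waldspurger and Waters [WW20] proved that rank about $\sqrt{2k}$ is necessary for a different purpose, namely to exclude spurious critical points in the Burer–Monteiro method. The use of the Borsuk–Ulam theorem against continuous approximation schemes is classical in the theory of widths [DHM89]. Our other tools are credited where they appear.

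Section 2 contains two reductions, and Section 3 proves Theorem 1.1. In Section 4 we show that a continuous map $\mathcal S\to\mathcal S_m$ must, at some input, divide its rank among many diagonal blocks. In Section 5 we reduce the rank continuously while nearly preserving about $m^2/2$ linear functions. In Section 6 we choose these functions so that they nearly determine $\Psi$. Section 7 completes the proofs.

## 2. Preliminaries

**(2.1) Notation.** For symmetric matrices, $\langle A,B\rangle=\operatorname{trace}(AB)$. The operator, Frobenius and trace norms are $\|A\|$, $\|A\|_F$ and $\|A\|_*$. For a vector $x$, we write $\|x\|$ for its Euclidean norm and $x\otimes x$ for $xx^T$. We put $\ln_+t=\max\{0,\ln t\}$.

A *resolution* is a finite family of positive semidefinite matrices $Q_i$ with sum $I$. It defines a map $\Psi$ as above. A *rank one resolution* has the form
$$Q_i=w_i\,u_i\otimes u_i,\qquad \|u_i\|=1,\quad w_i>0 .$$
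In that case $\sum_iw_i=n$, so the numbers $\mu_i=w_i/n$ form a probability vector. Every $a\in\Psi(\mathcal S)$ then satisfies $a_i\le n\mu_i$.

**(2.2) Lemma.** *Let $\mathcal Z\subset\mathcal S\times\mathcal S_m$ be a compact set that meets the graph of every continuous map $\mathcal S\to\mathcal S_m$. Then, for every resolution,*
$$\delta(n,m)\ge\min_{(X,Y)\in\mathcal Z}\|\Psi(X)-\Psi(Y)\|_1,\qquad \kappa(n,m)\ge\min_{(X,Y)\in\mathcal Z}D\big(\Psi(X)\|\Psi(Y)\big).$$

*Proof.* Choose positive definite matrices $R_j$ that have sum $I$ and span the space of symmetric matrices. For $0<\eta<1$, the matrices
$$(1-\eta)Q_i+\frac{\eta}{2k}I\qquad\text{and}\qquad\frac\eta2R_j$$
together form a positive definite resolution, whose map $\Psi_\eta$ is injective. An $m$-rounding $b$ for this resolution gives a continuous map $\Psi_\eta^{-1}\circ b\circ\Psi_\eta:\mathcal S\to\mathcal S_m$, whose graph meets $\mathcal Z$. This proves both inequalities with $\Psi_\eta$ in place of $\Psi$. Now let $\eta\to0$, using the compactness of $\mathcal Z$ and the lower semicontinuity of $D$. ∎

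**(2.3) Lemma.** *Suppose that for every rank one resolution in $\mathbb R^n$ there is a continuous map $Y:\mathcal S\to\mathcal S_m$ with $\|\Psi(X)-\Psi(Y(X))\|_1\le\lambda$ for all $X$. Then $\delta(n,m)\le\lambda$. The same holds for $D$ and $\kappa(n,m)$.*

*Proof.* Given $\psi$, split each $Q_i$ into matrices of rank one and take the corresponding map $Y$. Merging coordinates increases neither the $\ell^1$ distance nor $D$, so the bound $\lambda$ also holds for the original $\Psi$.

For $a\in K$ and $\tau>0$, let $X_\tau(a)$ minimize $\|\Psi(X)-a\|^2+\tau\|X\|_F^2$ over $\mathcal S$. The minimizer is unique, hence continuous in $a$, and $\|\Psi(X_\tau(a))-a\|\le\sqrt\tau$. Thus $\Psi\circ Y\circ X_\tau$ is an $m$-rounding. Since $K$ is a compact set of positive vectors, both error functions are uniformly continuous on $K\times K$. Let $\tau\to0$. ∎

## 3. Proof of Theorem 1.1

**(3.1) The lower bound.** Assume $n\ge2$ and fix $0<\eta<1$. The $n^2$ forms
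$$(1-\eta)x_j^2\quad(1\le j\le n),\qquad \frac{\eta\,(x_j\pm x_l)^2}{2(n-1)}\quad(j<l)$$
have sum $\|x\|^2$. Replace each form $q$ by $(1-\tau)q+\tau\|x\|^2/n^2$, where $0<\tau<1/2$ is small. This defines $\psi$.

Let $b$ be a $1$-rounding. We may assume that $D(a\|b(a))\le\ln n$ on $K$. Writing $H(a)\le2\ln n$ for the Shannon entropy, we have, for every $i$,
$$D(a\|b)\ \ge\ a_i\ln(1/b_i)-H(a).\tag{3.1.1}$$

Let $t$ range over the probability vectors in $\mathbb R^n$ with all $t_j\ge\eta/n$, and put $a(t)=\Psi(\operatorname{diag}t)$. The coordinates of $a(t)$ are bounded below by a positive number depending only on $n$ and $\eta$. By (3.1.1), the same is true of the coordinates of $b(a(t))$. So, if $\tau$ is small enough, they all exceed $\tau/n^2$.

Write $b(a(t))=\psi(x)$ with $\|x\|=1$. It follows that $x_j\ne\pm x_l$ for $j\neq l$, so the first $n$ coordinates of $b(a(t))$ are distinct. They are continuous on a connected set, so one of them, say the $j$-th, is the smallest for all $t$. This coordinate never exceeds $1/n$.

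Choose $t$ with $t_j\ge1-\eta$. For $a=a(t)$ we have $a_j\ge(1-\tau)(1-\eta)^2$, and (3.1.1) gives
$$D(a\|b(a))\ge a_j\ln n-H(a).$$
The right side tends to $\ln n$ as $\eta,\tau\to0$.

**(3.2) The upper bound.** By merging coordinates as in Lemma 2.3, it suffices to treat a rank one resolution. We use Bang's extremal choice of signs [Bn51]. Replace the $u_i$ by $\pm u_i$ so that $y=\sum_iw_iu_i$ has the largest possible norm. For a set $J$ of indices put $y_J=\sum_{i\in J}w_iu_i$. Then $\|y-2y_J\|\le\|y\|$, that is,
$$\|y_J\|^2\le\langle y,y_J\rangle.\tag{3.2.1}$$
In particular, $z_i=\langle y,u_i\rangle\ge w_i>0$. Also,
$$\|y\|^2=\sum_iw_iz_i\le\sqrt n\,\Big(\sum_iw_iz_i^2\Big)^{1/2}=\sqrt n\,\|y\|.$$
Therefore $b=\psi(y/\|y\|)$ satisfies $b_i\ge w_iz_i^2/n$.

Let $a=\psi(x)$ with $\|x\|=1$, and put $p_i=\langle x,u_i\rangle$, so that $a_i=w_ip_i^2$. For $t>0$, let $J=\{i:p_i\ge tz_i\}$ and $\sigma=\langle x,y_J\rangle=\sum_{i\in J}w_ip_i$. By (3.2.1),
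$$\sigma^2\le\|y_J\|^2\le\sum_{i\in J}w_iz_i\le\sigma/t .$$
Hence $\sum_{i\in J}a_i\le\sigma\le1/t$. Applying this to $-x$ as well, we see that the indices with $|p_i|\ge tz_i$ have $a$-measure at most $2/t$. Consequently,
$$D(a\|b)\le\ln n+2\sum_ia_i\ln\frac{|p_i|}{z_i}\le\ln n+2\int_0^\infty\min\{1,2e^{-v}\}\,dv=\ln n+2+2\ln2 .$$
Since $D(a\|b)$ is convex in $a$, the bound holds on all of $K$. Finally, $2+2\ln2<3.4$. ∎

## 4. A topological obstruction

We need a known Borsuk–Ulam theorem for products of spheres, see [FH88] and [Ra96]. We include its short proof.

**(4.1) Lemma.** *Let $M\le d$. For $1\le\alpha<\beta\le M$, let $f_{\alpha\beta}(x_1,\dots,x_M)$ be a continuous real function on $(\mathbb S^{d-1})^M$ that is odd in $x_\alpha$, odd in $x_\beta$, and even in each of the other variables. Then the functions $f_{\alpha\beta}$ have a common zero.*

*Proof.* The functions define a section of $\bigoplus_{\alpha<\beta}\xi_\alpha\otimes\xi_\beta$ over $(\mathbb{RP}^{d-1})^M$, where $\xi_\alpha$ is the tautological line bundle of the $\alpha$-th factor. The top Stiefel–Whitney class of this bundle is the Vandermonde determinant
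$$\prod_{\alpha<\beta}(t_\alpha+t_\beta)=\sum_{\pi}\prod_{\alpha}t_\alpha^{\pi(\alpha)-1}\quad\text{in}\quad\mathbb F_2[t_1,\dots,t_M]/(t_1^d,\dots,t_M^d),$$
where $\pi$ runs over the permutations of $1,\dots,M$. All exponents are smaller than $d$, so the class is non-zero. Hence every section has a zero. ∎

Let $r,L,d$ be positive integers with $d=rL$ and $dL\le n$. Fix an orthogonal decomposition
$$\mathbb R^n=V_1\oplus\dots\oplus V_L\oplus V_0,\qquad\dim V_1=\dots=\dim V_L=d .$$
For a matrix $Y$, let $Y_j$ denote its diagonal block on $V_j$. Let $\mathcal Z$ be the set of pairs $(X,Y)\in\mathcal S\times\mathcal S_m$ such that, for some orthogonal projections $P_j$ of rank $r$ in $V_j$,
$$X=\frac1d\,(P_1\oplus\dots\oplus P_L\oplus0)\qquad\text{and}\qquad\sum_{j=1}^L\operatorname{rank}(P_jY_jP_j)\le m .$$
The condition $\operatorname{rank}Y\le m$ alone would allow *each* term of this sum to be as large as $\min\{r,m\}$. Continuity forces the bound on the whole sum at some input.

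**(4.2) Theorem.** *The set $\mathcal Z$ is compact and meets the graph of every continuous map $Y:\mathcal S\to\mathcal S_m$.*

*Proof.* Compactness follows from the lower semicontinuity of the rank.

Take $d$ variable unit vectors $x_\alpha$, with $r$ of them in each of $V_1,\dots,V_L$, and put $X=d^{-1}\sum_\alpha x_\alpha\otimes x_\alpha\in\mathcal S$. Define
$$f_{\alpha\beta}=\begin{cases}\langle x_\alpha,x_\beta\rangle&\text{if $x_\alpha$ and $x_\beta$ belong to the same $V_j$,}\\ \langle Y(X)x_\alpha,x_\beta\rangle&\text{otherwise.}\end{cases}$$
Since $X$ is even in every variable, Lemma 4.1 applies with $M=d$.

At a common zero, the vectors in $V_j$ are orthonormal. Let $P_j$ be the projection onto their span, and write $Y=Y(X)$. The $d\times d$ matrix with entries $\langle Yx_\alpha,x_\beta\rangle$ has rank at most $m$. It is block diagonal, and its blocks represent the operators $P_jY_jP_j$. Hence $(X,Y)\in\mathcal Z$. ∎

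Next we need a resolution that distinguishes the two members of each pair in $\mathcal Z$. Estimates of the following kind are standard in low rank matrix recovery, compare [KRT17].

**(4.3) Lemma.** *For all positive integers $d,r$ there are $N\le Cdr$ vectors $v_i\in\mathbb R^d$ such that $\sum_iv_i\otimes v_i=I$ and, for every symmetric matrix $\Delta$,*
$$\sum_i|\langle\Delta v_i,v_i\rangle|\ \ge\ \frac1{18}\Big(\|\Delta\|_F-\frac{\|\Delta\|_*}{8\sqrt r}\Big).$$

*Proof.* Let $g,g_1,\dots,g_N$ be independent standard Gaussian vectors, where $N\ge d$. The variable $\zeta=\langle\Delta g,g\rangle$ satisfies $\mathbf E\zeta^2\ge\|\Delta\|_F^2$, and $\mathbf E\zeta^4\le81(\mathbf E\zeta^2)^2$ by hypercontractivity. Hölder's inequality gives $\mathbf E|\zeta|\ge\|\Delta\|_F/9$.

The matrix $W=N^{-1}\sum_ig_i\otimes g_i$ satisfies $\mathbf E\|W-I\|\le C\sqrt{d/N}$, see [Ve18, Theorem 4.7.1]. Let $\varepsilon_i$ be independent random signs. By symmetrization and the contraction principle [LT91, Theorem 4.12],
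$$\begin{aligned}\mathbf E\sup_{\|\Delta\|_*\le1}\Big|\frac1N\sum_i|\langle\Delta g_i,g_i\rangle|-\mathbf E|\zeta|\Big|&\le4\,\mathbf E\Big\|\frac1N\sum_i\varepsilon_i\,g_i\otimes g_i\Big\|\\&\le8\,\mathbf E\|W-I\|+\frac4{\sqrt N}\ \le\ C\sqrt{\frac dN}.\end{aligned}$$
Take $N$ to be a large constant multiple of $dr$. By Markov's inequality, some outcome satisfies $I/2\preceq W\preceq2I$ and
$$\frac1N\sum_i|\langle\Delta'g_i,g_i\rangle|\ge\frac19\Big(\|\Delta'\|_F-\frac{\|\Delta'\|_*}{32\sqrt r}\Big)\quad\text{for all symmetric }\Delta'.$$
Put $v_i=(NW)^{-1/2}g_i$ and apply this to $\Delta'=W^{-1/2}\Delta W^{-1/2}$. The lemma follows, since $\|\Delta'\|_F\ge\|\Delta\|_F/2$ and $\|\Delta'\|_*\le2\|\Delta\|_*$. ∎

**(4.4) Corollary.** *If $d\ge2m$, there is a resolution in $\mathbb R^n$ with at most $Cd^2$ members such that*
$$\|\Psi(X)-\Psi(Y)\|_1\ge\frac1{72\sqrt r}\qquad\text{for all }(X,Y)\in\mathcal Z .$$

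*Proof.* Place a copy of the resolution of Lemma 4.3 in each of $V_1,\dots,V_L$. If $V_0\ne0$, add the projection onto $V_0$.

Let $(X,Y)\in\mathcal Z$, and put $\Delta_j=X_j-Y_j$ and $z_j=r-\operatorname{rank}(P_jY_jP_j)$. The quadratic form of $Y_j$ vanishes on a $z_j$-dimensional subspace of the range of $P_j$. The compression of $\Delta_j$ to that subspace is $I/d$, so
$$\|\Delta_j\|_F\ge\frac{\sqrt{z_j}}d\ge\frac{z_j}{d\sqrt r}.$$
We have $\sum_jz_j\ge d-m\ge d/2$ and $\sum_j\|\Delta_j\|_*\le2$. Summing the inequality of Lemma 4.3 over the blocks gives the bound $\frac1{18}\big(\frac1{2\sqrt r}-\frac1{4\sqrt r}\big)$. ∎

## 5. Reducing the rank continuously

A generic linear objective forces all optimal solutions of a semidefinite program to have low rank; see [AHO97] and [BVB16] for this dimension count. We combine it with a strictly convex penalty.

**(5.1) Theorem.** *Let $B_1,\dots,B_s$ be symmetric matrices whose span $\mathcal L$ contains $I$, where $s<(m+1)(m+2)/2$. Put $B(X)=(\langle B_j,X\rangle)_{j\le s}$. For every $\epsilon>0$ there is a continuous map $Y:B(\mathcal S)\to\mathcal S_m$ with $\|B(Y(z))-z\|\le\epsilon$ for all $z$.*

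*Proof.* The symmetric matrices whose kernel has dimension at least $m+1$ form a closed algebraic cone $\Sigma$. It is empty or has codimension $(m+1)(m+2)/2>\dim\mathcal L$. So we can choose a symmetric matrix $G\notin\Sigma+\mathcal L$, and scale it so that $\|G\|\le\epsilon^2/4$.

For $0<\tau\le\epsilon^2/2$, let $Y_\tau(z)$ be the unique minimizer over $\mathcal S$ of
$$\|B(Y)-z\|^2+\langle G,Y\rangle+\tau\|Y\|_F^2 .$$
It is continuous in $z$. Comparing with a matrix $X\in\mathcal S$ such that $B(X)=z$, we get
$$\|B(Y_\tau(z))-z\|^2\le2\|G\|+\tau\le\epsilon^2 .$$

The gradient of the objective at $Y=Y_\tau(z)$ is
$$G'=G+2\sum_j\big(\langle B_j,Y\rangle-z_j\big)B_j+2\tau Y .$$
Since $Y$ minimizes $\langle G',\cdot\rangle$ over $\mathcal S$, its range lies in the kernel of $G'-\lambda I$, where $\lambda$ is the least eigenvalue of $G'$.

Suppose that $\operatorname{rank}Y_\tau(z_\tau)>m$ for some points $z_\tau$ along a sequence $\tau\to0$. The corresponding matrices $G'-\lambda I$ are bounded and lie in $\Sigma$. Any limit point of them lies in $\Sigma\cap(G+\mathcal L)$, which is empty. Hence $Y_\tau$ takes values in $\mathcal S_m$ for all small $\tau$. ∎

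We say that $X$ and $Y$ *agree* on $B_1,\dots,B_s$ if $\langle B_j,X\rangle=\langle B_j,Y\rangle$ for all $j$.

**(5.2) Corollary.** *Let $s\le m(m+1)/2$ and let $F$ be a continuous function on $\mathcal S\times\mathcal S$. Suppose that $F(X,Y)<\lambda$ whenever $X$ and $Y$ agree on $B_1,\dots,B_s$. Then there is a continuous map $Y:\mathcal S\to\mathcal S_m$ with $F(X,Y(X))<\lambda$ for all $X$.*

*Proof.* By compactness, there is an $\epsilon>0$ such that $\|B(X)-B(Y)\|\le\epsilon$ implies $F(X,Y)<\lambda$. Apply Theorem 5.1 to $B_1,\dots,B_s,I$. ∎

## 6. Few linear functions nearly determine $\Psi$

Throughout this section we fix a rank one resolution, with the notation of (2.1). For $X,Y\in\mathcal S$ we write $a=\Psi(X)$ and $b=\Psi(Y)$.

**(6.1) Theorem.**

1. *If $s\ge Cn$, there are $s$ symmetric matrices such that any $X,Y\in\mathcal S$ that agree on them satisfy*
$$\sum_i\frac{(a_i-b_i)^2}{\mu_i}\le\frac{Cn}s .$$
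2. *If $2\le n\le s\le n^2$, there are $s$ symmetric matrices such that any $X,Y\in\mathcal S$ that agree on them satisfy*
$$\sum_i\big(\sqrt{a_i}-\sqrt{b_i}\big)^2\le\frac{Cn\ln^3n}s .$$

In Part (1), the usual matrix concentration inequalities would lose a factor $\ln n$. We avoid the loss by extracting a small ball estimate from the interlacing family of Kyng, Luh and Song [KLS20]. Related small ball estimates for Gaussian matrix series are obtained by another method in [AS26].

**(6.2) Lemma.** *Let $A_1,\dots,A_N$ be positive semidefinite $n\times n$ matrices of rank one with $\sum_iA_i^2\preceq I$, and let $g_i$ be independent standard Gaussian variables. Then*
$$\mathbf P\Big(\Big\|\sum_ig_iA_i\Big\|\le5\Big)\ge\Big(\frac9{25}\Big)^n .$$

*Proof.* We first treat independent random signs $\varepsilon_i$. For an assignment $\omega$ of values to an initial segment of the signs, let
$$p_\omega(t)=\mathbf E\Big[\det\Big(t^2I-\big(\textstyle\sum_i\varepsilon_iA_i\big)^2\Big)\ \Big|\ \omega\Big].$$
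We use three facts from [KLS20] (Proposition 3.3, the proof of Proposition 4.1, and Proposition 5.4):

- every $p_\omega$ is real-rooted;
- the polynomials $p_{\omega+}$ and $p_{\omega-}$, obtained by assigning the next sign, have a common interlacing;
- the largest root of $p_\emptyset$ is at most $4$.

Put $h(\omega)=p_\omega(5)$ if all roots of $p_\omega$ are less than $5$, and $h(\omega)=0$ otherwise. We claim that
$$h(\omega)\le\tfrac12\big(h(\omega+)+h(\omega-)\big).\tag{6.2.1}$$
We may assume $h(\omega)>0$. By interlacing, some number $t_0$ lies between the two largest roots of $p_{\omega+}$ and also between the two largest roots of $p_{\omega-}$. Both polynomials are non-positive at $t_0$. So is their average $p_\omega$, and hence $t_0<5$. Thus each $p_{\omega\pm}$ has at most one root in $[5,\infty)$, and if it has one, then $p_{\omega\pm}(5)\le0$. In either case $p_{\omega\pm}(5)\le h(\omega\pm)$, which gives (6.2.1).

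The polynomial $p_\emptyset$ is even and monic of degree $2n$, with roots in $[-4,4]$. Therefore $h(\emptyset)\ge9^n$. For a full assignment, $h\le25^n$, and $h=0$ unless $\|\sum_i\varepsilon_iA_i\|<5$. Iterating (6.2.1) proves the bound for signs.

Finally, replace each $A_i$ by $l$ copies of $A_i/\sqrt l$ and let $l\to\infty$. The event in the lemma is closed, so the central limit theorem gives the Gaussian case. ∎

**(6.3) Proof of Part (1) of Theorem 6.1.** Put $A_i=\sqrt{w_i}\,u_i\otimes u_i$, so that $\sum_iA_i^2=I$. Let $A(\Delta)=(\langle A_i,\Delta\rangle)_i$, and define
$$T=\{A(\Delta):\|\Delta\|_*\le1\},\qquad T_\rho=\{v\in T:\|v\|\le\rho\}.$$
For any vector $g$ we have $\max_{v\in T}\langle g,v\rangle=\|\sum_ig_iA_i\|$. Let $U$ be the set of $g$ for which this is at most $5$.

Now let $g$ be standard Gaussian. Lemma 6.2 and Gaussian concentration for the $1$-Lipschitz function $\operatorname{dist}(g,U)$ give
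$$(9/25)^n\le\mathbf P(g\in U)\le\exp\big\{-\tfrac12(\mathbf E\operatorname{dist}(g,U))^2\big\}.$$
Hence $\mathbf E\operatorname{dist}(g,U)\le1.5\sqrt n$, and
$$\mathbf E\max_{v\in T_\rho}\langle g,v\rangle\le5+1.5\,\rho\sqrt n .$$

By the $M^*$ bound of Milman and of Pajor and Tomczak-Jaegermann [Ve18, Theorem 9.4.2], there is a subspace $E$ of codimension at most $s$ such that
$$\operatorname{diam}(T_\rho\cap E)\le\frac{C_0}{\sqrt s}\,\mathbf E\max_{v\in T_\rho}\langle g,v\rangle,$$
where $C_0$ is an absolute constant. For $\rho=20C_0/\sqrt s$ and $s\ge36C_0^2n$, the right side is at most $\rho/2$. Since $T\cap E$ is convex and contains $0$, all of its points have norm at most $\rho/2$.

The condition $A(X-Y)\in E$ says that $X$ and $Y$ agree on $s$ fixed matrices. As $\|X-Y\|_*\le2$, it implies
$$\sum_i\frac{(a_i-b_i)^2}{\mu_i}=n\|A(X-Y)\|^2\le n\rho^2=\frac{400\,C_0^2\,n}{s}.\qquad∎$$

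**(6.4) Proof of Part (2) of Theorem 6.1.** Put $f_X(i)=\langle Xu_i,u_i\rangle^{1/2}\in[0,1]$. Then
$$\sum_i\big(\sqrt{a_i}-\sqrt{b_i}\big)^2=n\sum_i\mu_i\big(f_X(i)-f_Y(i)\big)^2.\tag{6.4.1}$$
We combine an entropy argument, similar to those used in online learning of quantum states [AC+18], with the double sampling method of Vapnik and Chervonenkis.

*Covering.* Fix a set $J$ of at most $2s$ indices and a number $\alpha\in[1/(2n),1]$. We construct a set $\mathcal N\subset\mathcal S$ with
$$\ln|\mathcal N|\le C\alpha^{-2}\ln^2n$$
such that for every $X\in\mathcal S$ some $Z\in\mathcal N$ satisfies $|f_X-f_Z|\le\alpha$ on $J$.

Cover $[0,1]$ by at most $3/\alpha$ closed intervals of length at most $\alpha/2$. Given $X$, we keep a list of constraints, initially empty. Let $Z$ be the unique maximizer of $\operatorname{Ent}(Z)=-\operatorname{trace}(Z\ln Z)$ over the matrices in $\mathcal S$ that satisfy them. If $|f_X(i)-f_Z(i)|>\alpha$ for some $i\in J$, add the constraint that $f_Z(i)$ lies in an interval of the cover containing $f_X(i)$. This constraint is convex, and $X$ satisfies it. The new maximizer $Z'$ obeys
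$$\operatorname{Ent}(Z)-\operatorname{Ent}(Z')\ \ge\ \operatorname{trace}\big(Z'(\ln Z'-\ln Z)\big)\ \ge\ \big(f_{Z'}(i)-f_Z(i)\big)^2\ \ge\ \alpha^2/4 .$$
The first inequality is the first order optimality condition at $Z$. The second follows from the monotonicity of quantum relative entropy [Li75] under the measurement $\{u_i\otimes u_i,\ I-u_i\otimes u_i\}$, together with $D(p\|q)\ge\sum_j(\sqrt{p_j}-\sqrt{q_j})^2$.

Since $0\le\operatorname{Ent}\le\ln n$, the process stops within $4\alpha^{-2}\ln n$ steps. There are at most $6s/\alpha\le12n^3$ possible constraints at each step. The possible final matrices form the required set $\mathcal N$.

*Sampling.* Draw $2s$ independent indices from $\mu$, and put $p=C_1\ln^2n/(\alpha^2s)$, where $C_1$ is a large absolute constant. Let $\mathcal E_\alpha$ be the event that some $X,Y\in\mathcal S$ have $f_X=f_Y$ at the first $s$ indices, while
$$\mu\{i:|f_X(i)-f_Y(i)|>4\alpha\}\ge p .$$

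Condition on the first $s$ indices and suppose that such a pair exists. Since $ps\ge8$, Chebyshev's inequality shows that, with probability at least $1/2$, at least $ps/2$ of the last $s$ indices fall in the displayed set. In that case, approximate $X$ and $Y$ by members $Z$ and $Z'$ of the set $\mathcal N$ built for the whole sample. Then $|f_Z-f_{Z'}|>2\alpha$ at $ps/2$ or more sample positions, all of them in the second half.

The set $\mathcal N$ does not depend on the order of the sample. For a fixed pair $Z,Z'$ and a random order, the last event has probability at most $2^{-ps/2}$. Therefore, if $C_1$ is large enough,
$$\mathbf P(\mathcal E_\alpha)\le2\,|\mathcal N|^2\,2^{-ps/2}\le n^{-3}.$$

Let $\alpha$ run over $1,\frac12,\frac14,\dots,\alpha_0$, where $1/(2n)<\alpha_0\le1/n$. Some sample avoids all the events $\mathcal E_\alpha$. Take the matrices $u_i\otimes u_i$ for its first $s$ indices. If $X$ and $Y$ agree on them, then
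$$\sum_i\mu_i\big(f_X(i)-f_Y(i)\big)^2\le16\alpha_0^2+\sum_\alpha64\alpha^2\,\frac{C_1\ln^2n}{\alpha^2s}\le\frac{C\ln^3n}s .$$
By (6.4.1), this proves Part (2). ∎

## 7. Proofs of Theorems 1.2, 1.3 and 1.4

**(7.1) Proof of Theorem 1.2.** For the lower bound, take
$$L=\min\{2m,\lfloor n/(4m)\rfloor\},\qquad r=\lceil2m/L\rceil,\qquad d=rL .$$
Then $2m\le d\le4m$ and $dL\le n$. If $L=2m$, then $r=1$. Otherwise $L\ge n/(8m)$, and $r\le4m/L\le32m^2/n$. Lemma 2.2, Theorem 4.2 and Corollary 4.4 give
$$\delta(n,m)\ge\frac1{72\sqrt r}\ge\frac1{408}\min\Big\{1,\frac{\sqrt n}m\Big\}.$$

For the upper bound we may assume $m\ge C\sqrt n$, because always $\delta(n,m)\le2$. By the Cauchy–Schwarz inequality,
$$\|a-b\|_1^2\le\sum_i(a_i-b_i)^2/\mu_i .$$
Now apply Part (1) of Theorem 6.1 with $s=m(m+1)/2$, followed by Corollary 5.2 and Lemma 2.3. ∎

**(7.2) Proof of Part (1) of Theorem 1.3.** In Section 4 take $r=1$ and $d=L=\lfloor\sqrt n\rfloor$. Let $\varphi(t)=t\ln t$.

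By Carathéodory's theorem, for any given degree there is a finitely supported probability measure on $\mathbb S^{d-1}$ that integrates polynomials up to that degree as the uniform measure does. Denote its atoms by $u_i$ and their masses by $\sigma_i$. Choose the degree to be at least $4$, and large enough that $t\mapsto\varphi(dt^2)$ is within $1/d$ of a polynomial of that degree on $[-1,1]$.

For uniform $u\in\mathbb S^{d-1}$ and a unit vector $x$, the variable $d\langle x,u\rangle^2$ has second moment at most $3$. As $d\to\infty$, it converges in distribution to $g^2$, where $g$ is standard Gaussian. Hence, uniformly in unit vectors $x$,
$$\sum_i\sigma_i\,\varphi\big(d\langle x,u_i\rangle^2\big)=\mathbf E\,\varphi(g^2)+o(1)=2-\gamma-\ln2+o(1).\tag{7.2.1}$$

Use the resolution that consists of the matrices $d\sigma_i\,u_i\otimes u_i$ in each of $V_1,\dots,V_L$ and the projection onto $V_0$. Let $(X,Y)\in\mathcal Z$, with $P_j=x_j\otimes x_j$, and put $a=\Psi(X)$ and $b=\Psi(Y)$. The set
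$$J=\{j:\langle Y_jx_j,x_j\rangle=0\}$$
has at least $L-m$ elements. Define a vector $h$ that equals $d\langle x_j,u_i\rangle^2$ at the coordinate $(j,i)$ for $j\in J$, and equals $1$ at all other coordinates.

By the formula for fourth moments on the sphere, a block $j\in J$ contributes to $\langle b,h\rangle$ the amount
$$d^2\sum_i\sigma_i\langle Y_ju_i,u_i\rangle\langle x_j,u_i\rangle^2=\frac d{d+2}\big(\operatorname{trace}Y_j+2\langle Y_jx_j,x_j\rangle\big)\le\operatorname{trace}Y_j .$$
Every other block contributes exactly its trace, so $\langle b,h\rangle\le1$. Jensen's inequality and (7.2.1) give
$$D(a\|b)\ \ge\ \langle a,\ln h\rangle-\ln\langle b,h\rangle\ \ge\ \frac{|J|}L\big(2-\gamma-\ln2+o(1)\big).$$
Since $m=o(L)$, Lemma 2.2 and Theorem 4.2 complete the proof. ∎

**(7.3) Proof of Part (2) of Theorem 1.3.** The lower bound follows from Theorem 1.2 and Pinsker's inequality $D(a\|b)\ge\frac12\|a-b\|_1^2$.

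For the upper bounds, Lemma 2.3 allows us to fix a rank one resolution. Put $l=\lfloor m/2\rfloor$ and $s=l(l+1)/2$. We spend half of the rank on keeping the output away from zero.

Let $P$ be a uniformly random orthogonal projection of rank $l$, and let $\nu=\Psi(P/l)$. The ratio $\nu_i/\mu_i=(n/l)\|Pu_i\|^2$ satisfies
$$\mathbf P(\nu_i/\mu_i\le t)\le(te^{1-t})^{l/2}\qquad\text{for }0<t<1,$$
see [DG03, Lemma 2.2]. Since $m\ge C\sqrt n$, we can fix $P$ so that
$$\sum_i\mu_i\ln_+\frac{\mu_i}{2\nu_i}\le\int_0^{1/2}(te^{1-t})^{l/2}\,\frac{dt}t\le2\,(0.83)^{l/2-1}\le\frac1{n^2}.\tag{7.3.1}$$

Let $Y:\mathcal S\to\mathcal S_l$ be continuous and let $0<\theta\le1/2$. Then $X\mapsto(1-\theta)Y(X)+\theta P/l$ is a continuous map into $\mathcal S_m$. Write
$$a=\Psi(X),\qquad b=\Psi(Y(X)),\qquad b'=(1-\theta)b+\theta\mu/2 .$$
We have $(1-\theta)b_i+\theta\nu_i\ge\min\{1,2\nu_i/\mu_i\}\,b_i'$ and $a_i\le n\mu_i$. Also $\sum_ib_i'=1-\theta/2$. With $\Phi(t)=t\ln t-t+1$, inequality (7.3.1) therefore gives
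$$D\big(a\,\|\,(1-\theta)b+\theta\nu\big)\ \le\ \frac1n+\sum_ia_i\ln\frac{a_i}{b_i'}\ =\ \frac1n+\frac\theta2+\sum_ib_i'\,\Phi\Big(\frac{a_i}{b_i'}\Big).\tag{7.3.2}$$

For the first upper bound, choose $Y$ by Corollary 5.2 and Part (1) of Theorem 6.1, and take $\theta=\sqrt n/m$. We use $\Phi(t)\le(t-1)^2$ and $a-b'=(a-b)+\theta b-\theta\mu/2$. The last sum in (7.3.2) is at most
$$\sum_i\frac{(a_i-b_i')^2}{b_i'}\le\frac6\theta\sum_i\frac{(a_i-b_i)^2}{\mu_i}+\frac{3\theta^2}{1-\theta}+\frac{3\theta}2\le\frac{C\sqrt n}m .$$

For the second upper bound, choose $Y$ by Corollary 5.2 and Part (2) of Theorem 6.1, and take $\theta=1/n$. Now $a_i/b_i'\le2n^2$. We use $\Phi(t)\le C(1+\ln_+t)(\sqrt t-1)^2$ and $(\sqrt{b_i}-\sqrt{b_i'})^2\le|b_i-b_i'|$. The same sum is at most
$$C\ln n\,\Big(\sum_i\big(\sqrt{a_i}-\sqrt{b_i}\big)^2+\theta\Big)\le\frac{Cn\ln^4n}{m^2}.$$

The term $1/n$ in (7.3.2) is absorbed in both cases, because $1/n\le n/m^2\le\sqrt n/m$. ∎

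**(7.4) Proof of Theorem 1.4.** Part (1) is Theorem 5.1 with $B_i=Q_i$ and with $\epsilon/\sqrt k$ in place of $\epsilon$.

For Part (2), apply Corollary 4.4 with $r=1$, $d=L=2m$ and $n=4m^2$. It gives a resolution with $k\le Cm^2$ members. Replace each $Q_i$ by the positive definite matrix $(Q_i+I/k)/2$. This halves $\Psi(X)-\Psi(Y)$ for $X,Y\in\mathcal S$, so the $\ell^1$ distance is at least $1/144$ on $\mathcal Z$. If $Y:K\to\mathcal S_m$ is continuous, then the graph of $Y\circ\Psi$ meets $\mathcal Z$ by Theorem 4.2. ∎
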